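# The Exact Price of an Arbitrary Split in Unsupervised Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** DRE-CUSUM, proposed by Adiga and Tandon, cuts a time series at an arbitrary point, fits a density ratio to the two sides, and locates the change from a cumulative sum (CUSUM) of the fitted log-ratio. Its existing guarantee assumes that the ratio is known. We determine what the arbitrary split costs when the ratio has to be learned. For a change at fraction $\tau$ and a split at fraction $\sigma$, we give an explicit number $\kappa(\tau,\sigma)$ with the following property. In every statistical model, any localization rate that any estimator attains from $n$ samples is attained by DRE-CUSUM, with a suitable density-ratio estimator, from $(1+\delta)n/\kappa(\tau,\sigma)$ samples. Here $\delta>0$ is arbitrary, $\tau$ is unknown, and no assumption is made on dimension, smoothness or boundedness. We also show that $1/\kappa$ cannot be lowered. This price is never more than twice the price of the same split for a scalar Gaussian mean shift. With several changes, we show that the price can be unbounded for all splits at once.

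## I. Introduction

Offline change detection asks for the time at which the distribution of a time series changes. In the canonical problem, the samples are independent, with distribution $P_1$ up to an unknown time $T^*$ and distribution $P_2$ afterwards. When both distributions are known, the maximum-likelihood estimate of $T^*$ maximizes the CUSUM of $\log(P_1/P_2)$ [2].

Adiga and Tandon [1] observed that the correct ratio is not needed. Cut the series at any time $T_{\rm split}$, and let $P_{\rm left}$ and $P_{\rm right}$ be the average distributions of the two sides. The CUSUM of $\log(P_{\rm left}/P_{\rm right})$ then has its largest expectation at $T^*$, wherever the cut was made. Their method, DRE-CUSUM, replaces this ratio by the output of a density-ratio estimator (DRE). Its accuracy is proved for the exact ratio, and the effect of learning the ratio is left open.

In high dimensions, learning is the main difficulty. The DRE receives two unordered bags of samples, one of which is contaminated, and it must compress them into a function of a single observation. A competing estimator may use the whole ordered series in any way. Bounds on the error of the estimated ratio do not settle this comparison, because two distributions can often be told apart long before they can be estimated [7]. We therefore ask directly: *how many more samples does DRE-CUSUM need than the best estimator for the model?*

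**Main Contributions:** Let the change and the split lie at fractions $\tau$ and $\sigma$ of the series, and let $d(\cdot\|\cdot)$ be the binary Kullback–Leibler (KL) divergence. Define

$$
\kappa(\tau,\sigma)=
\begin{cases}
\dfrac{d\big(\frac{1-\sigma}{1-\tau}\,\big\|\,1-\sigma\big)}{\log\frac1{1-\tau}}, & \tau\le\sigma,\\[3ex]
\dfrac{d\big(\frac{\sigma}{\tau}\,\big\|\,\sigma\big)}{\log\frac1{\tau}}, & \tau\ge\sigma.
\end{cases}
\tag{1}
$$

We prove that the answer, in the worst case over all models, is exactly a factor $1/\kappa(\tau,\sigma)$.

Theorem 1 is a finite-sample upper bound. It converts any change point estimator into a DRE that works for every pair $(P_1,P_2)$ on which the estimator works. Theorem 2 gives the matching lower bound: with a smaller factor, there is a model in which the change can be located with bounded error, yet the output of DRE-CUSUM carries no information about it. Theorem 3 shows that a constant price is special to a single change. With three changes, a series of length $n^{2-o(1)}$ can be too short for every split, although $n$ samples suffice for another estimator.

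**Related work:** Londschien, Bühlmann and Kovács [4] also train a classifier at a guessed split, and justify this at the population level. Hore and Ramdas [5] obtain localization rates in terms of the signal-to-noise ratio of a score trained on separate data. Bounds for neural scores under smoothness assumptions are surveyed in [6]. With clean labels, Gerber, Han and Polyanskiy [8] show that classifier-based tests are minimax optimal or nearly so for several specific classes. Marcussen, Putterman and Vadhan [9] relate efficient many-sample tests to single-sample predictors.

Learning from contaminated bags is studied in [10], [11], and learning with label noise goes back to [12]. To our knowledge, no earlier result compares a score learned at a wrong split with the best estimator in an arbitrary model.

Our proofs borrow several ideas. The constant $\kappa$ is an expansion coefficient [16] with a fixed reference distribution. Comparing channels one coordinate at a time, in particular with an erasure channel, is classical [13]–[15]. The martingale in Lemma 3 is in the spirit of Rota [18]. Lemma 4 combines the permutation argument of [19] with an exponential inequality of the kind used in [20]. The lower bounds use soft covering [21].

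## II. Unsupervised Change Detection at an Arbitrary Split

**Problem formulation.** *The samples $X_1,\dots,X_N$ are independent, with $X_i\sim P_1$ for $i\le T^*$ and $X_i\sim P_2$ for $i>T^*$. All distributions have densities with respect to a fixed sigma-finite measure on a space $\mathcal X$. A model is any set of pairs $(P_1,P_2)$. We write $\tau=T^*/N$ and $\sigma=T_{\rm split}/N$.*

A DRE is any measurable, possibly randomized, rule that maps two bags of samples to a function $\hat w:\mathcal X\to(0,\infty)$. We make one modification to the procedure of [1]: the CUSUM is computed on held-out samples. This prevents a DRE that memorizes its bags from producing a peak at $T_{\rm split}$.

> **Algorithm 1: DRE-CUSUM with hold-out period $k\ge2$**
>
> 1. Hold out $X_k,X_{2k},\dots$. Put every other $X_i$ in the left bag if $i\le T_{\rm split}$, and in the right bag otherwise. Shuffle each bag.
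> 2. Apply the DRE to the two bags to obtain $\hat w$.
> 3. Compute $S(j)=\sum_{i\le j}\log\hat w(X_{ki})$ for $0\le j\le N/k$. Output $\hat T=kj$, where $j$ is the smallest maximizer.

The side of the split on which a sample falls is a noisy label for its regime. We first make this precise.

**Definition 1.** In the *i.i.d. split model* $(\tau,\sigma)$, let $U$ be uniform on $(0,1)$. The clean label is $L=1$ if $U\le\tau$ and $L=2$ otherwise. The side label is $Y={\rm left}$ if $U\le\sigma$ and $Y={\rm right}$ otherwise. Given $U$, the observation is $Z\sim P_L$. We write $\pi$ for the law of $L$ and $W$ for the channel from $L$ to $Y$.

Let $\rho^2$ be the squared correlation between the two labels. For $\tau\le\sigma$ it equals $\tau(1-\sigma)/(\sigma(1-\tau))$. The following proposition is proved in Appendix A.

**Proposition 1.** *For all $\tau,\sigma\in(0,1)$,*

$$
\kappa(\tau,\sigma)=\inf_{\nu\ne\pi}\frac{KL(\nu W\|\pi W)}{KL(\nu\|\pi)},
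\qquad
\frac{\rho^2}{2}\le\kappa(\tau,\sigma)\le\rho^2 .
$$

We measure accuracy as in [1], [3].

**Definition 2.** An estimate $\hat T$ is *$(\alpha,\beta)$-accurate* if $P[|\hat T-T^*|<\alpha]\ge1-\beta$. An estimator for series of length $n$ is $(\alpha,\beta)$-accurate *for $(P_1,P_2)$ on an interval $I$* if this holds for every change point with $T^*/n\in I$.

Our first main result compares DRE-CUSUM with an arbitrary benchmark estimator $\tilde T$.

**Theorem 1.** *Fix $b\in(0,1/2)$ and $\delta\in(0,b/2)$. There are $k$ and $C$, depending only on $b$ and $\delta$, with the following property. For all $n$ and $N$, every estimator $\tilde T$ for series of length $n$, and every split with $\sigma\in[b,1-b]$, there is a DRE for which the following holds.*

*Let $P_1,P_2,T^*$ be arbitrary, subject to $\tau\in[b,1-b]$ and*

$$
\kappa(\tau,\sigma)\,N\ge(1+\delta)\,n. \tag{2}
$$

*Suppose that $\tilde T$ is $(\alpha,\beta)$-accurate for $(P_1,P_2)$ on $[\tau-\delta,\tau+\delta]$, where $1\le\alpha\le\delta n/16$ and $0<\beta\le1/2$. Then DRE-CUSUM is*

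$$
\big(C\alpha\log^2(1/\beta),\ C\beta\big)\text{-accurate}.
$$

The DRE does not depend on $P_1,P_2,T^*,\alpha$ or $\beta$. It therefore inherits any adaptivity of $\tilde T$.

The proof is in Appendix B. Its main idea is to pass through tests of independence between observations and labels. An estimator with error $\alpha$ can classify about $N/\alpha$ blocks of samples, which gives a test of level $e^{-cN/\alpha}$ for clean labels. For such tests, side labels are as good as clean labels that are each revealed with probability about $\kappa$. The chain rule then turns the resulting test into a predictor of the side label that gains about $1/\alpha$ per sample. The CUSUM of this predictor has error of order $\alpha$.

For a sequence of models $\mathcal P_n$, we say that a rate holds *near $\tau$* if it holds uniformly over $\mathcal P_n$ and over change fractions in some fixed neighborhood of $\tau$. Our second main result, proved in Appendix C, shows that (2) is sharp.

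**Theorem 2.** *For all $\tau,\sigma,\delta\in(0,1)$ there are $\eta>0$ and finite models $\mathcal P_n$ with the following properties.*

*(a) Some estimator for series of length $n$ has error $O_P(1)$ near $\tau$.*

*(b) Let $N=\lceil(1-\delta)n/\kappa(\tau,\sigma)\rceil$ and $T_{\rm split}=\lfloor\sigma N\rfloor$, and draw $(P_1,P_2)$ uniformly from $\mathcal P_n$. For every $k\ge2$ and every DRE, the law of $\hat T$ is within $o(1)$ in total variation of a law that does not depend on $T^*$, uniformly over $|T^*/N-\tau|\le\eta$. In particular, DRE-CUSUM does not have error $o_P(N)$ near $\tau$.*

**Corollary 1.** *Call a factor $K$ sufficient if the following holds for every sequence of models and every $1\le r_n=o(n)$. Whenever some estimator has error $O_P(r_n)$ near $\tau$ at length $n$, so does DRE-CUSUM at length $\lceil Kn\rceil$ with split fraction $\sigma$, for some $k$ and some DRE. Then*

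$$
\inf\{K:\ K\text{ is sufficient}\}=\frac1{\kappa(\tau,\sigma)} .
$$

*Proof.* If $K>1/\kappa$, apply Theorem 1 with small $b$ and $\delta$, using the continuity of $\kappa$. One DRE serves all $\beta$, so the $O_P$ bound follows. If $K<1/\kappa$, apply Theorem 2. ∎

**Remark 1.** *Size of the price:* For a scalar Gaussian mean shift, moving the split from $\tau$ to $\sigma$ multiplies the noncentrality of the two-sample statistic by $\rho^2$. By Proposition 1, no model has a price above twice $1/\rho^2$. For the midpoint split recommended in [1], the values are as follows.

| Change fraction $\tau$ | 0.5 | 0.4 | 0.25 | 0.1 |
|---|---|---|---|---|
| Gaussian mean shift, $1/\rho^2$ | 1 | 1.5 | 3 | 9 |
| Worst model, $1/\kappa$ | 1 | 2.11 | 5.08 | 17.0 |

**Remark 2.** *Supervised benchmarks:* The proof uses $\tilde T$ only to classify one block of $2\alpha$ samples when all other samples are correctly labelled. DRE-CUSUM is thus being compared with a fully supervised procedure.

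### A. The Density-Ratio Estimator

The DRE of Theorem 1 is summarized below. The lemmas are in Appendix B.

> **Algorithm 2: Constructing the DRE**
>
> 1. For each $(\alpha,\beta)$ and each candidate change fraction on a grid, turn $\tilde T$ into a test for side labels (Lemmas 1–3).
> 2. Mix these tests into one conditional distribution of all side labels given all observations.
> 3. Average its one-label predictions over all orderings of a training sample, to obtain $q({\rm left}\mid x)$ (Lemma 4).
> 4. Output $\hat w(x)=\exp(q({\rm left}\mid x)-\bar q)$, where $\bar q$ is the mean of $q({\rm left}\mid\cdot)$ on unused training samples (Lemma 5).

**Remark 3.** *Nature of the estimate:* The function $\hat w$ is a bounded increasing transform of the fitted odds $q({\rm left}\mid x)/q({\rm right}\mid x)$. It need not be close to $P_{\rm left}/P_{\rm right}$, and the theorem covers models in which that ratio cannot be estimated consistently. Step 1 uses a minimax theorem, so we make no claim about running time.

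### B. Generalizations and Limits

**(a) Splitting a second time.** The verification step of [1] retrains at the first estimate. Suppose that the first run is $(\eta N,\beta_1)$-accurate, and round its output to a grid of spacing $\lfloor\eta N\rfloor$. When the first run succeeds, the new split is one of a bounded number of fixed points within $2\eta N$ of $T^*$. For small $\eta$, each of these has $\kappa\ge1-\delta$.

By Theorem 1 and a union bound, the second run matches any benchmark of length $n\le(1-\delta)N/(1+\delta)$, with failure probability $\beta_1+C\beta$. With two runs, the price $1/\kappa$ is therefore paid only for finding the change roughly.

**(b) Multiple change detection.** For several changes, [1] proposes to look for changes of slope and to combine several splits. The next result, proved in Appendix D, shows that no constant factor suffices for this.

**Theorem 3.** *Let $r_n\to\infty$ with $r_n\log n=o(n)$. Consider series with successive distributions $P_0,P_1,P_2,P_0$ and changes at fractions $1/4$, $\tau\in[0.4,0.6]$ and $3/4$. There are an absolute constant $c>0$ and finite sets of triples $(P_0,P_1,P_2)$ with the following properties.*

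*(a) Some estimator locates the middle change with error $O_P(r_n)$ at length $n$.*

*(b) At length $N=\lfloor cnr_n\rfloor$, draw the triple uniformly and train an arbitrary DRE at each possible split. With probability $1-o(1)$, every resulting $\hat w$ satisfies*

$$
\sup_{I\text{ an interval}}\big|P_1(\hat w\in I)-P_2(\hat w\in I)\big|\le8N^{-3}.
$$

If $|\log\hat w|\le A$, the expected slope therefore changes by at most $16AN^{-3}$ at the middle change. This holds even for the split placed exactly at that change. Taking $r_n=n/\log^2n$ gives $N=n^{2-o(1)}$. By contrast, Theorem 1 applies to any window that isolates one change.

## III. Discussion and Future Work

For a single change, the population-level observation of [1] survives learning in every model. One density ratio, fitted at one arbitrary split, retains the best localization rate, and the worst-case cost in sample size is exactly $1/\kappa(\tau,\sigma)$. Three questions remain.

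a) The factor in sample size is sharp, but we have not optimized the factors multiplying $\alpha$ and $\beta$.

b) It would be useful to know which models admit an efficient DRE. A general efficient construction seems unlikely. If $P_1$ satisfies a hidden parity constraint and $P_2$ is uniform, Gaussian elimination solves the ordered problem, while the mixed bag poses a problem of learning parity with noise.

c) For several changes we prove only a lower bound. The exact cost, when the splits identify all regimes, is open.

## Appendix A: Proof of Proposition 1

By symmetry, assume $\tau\le\sigma$. Put $a=1-\tau$ and $s=(1-\sigma)/a$. If $\nu(L=2)=x$, the ratio to be minimized is $F(x)/G(x)$, where $F(x)=d(sx\|sa)$ and $G(x)=d(x\|a)$. Both functions and their first derivatives vanish at $a$, and

$$
g(t):=\frac{F''(t)}{G''(t)}=1-\frac{1-s}{1-st}.
$$

On $(0,1)$, the function $g$ is nonnegative, nonincreasing and concave, and $g(a)=\rho^2$.

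By Taylor's formula, $F(x)/G(x)$ is the average of $g$ between $a$ and $x$ with weight $|x-t|G''(t)$. For $x<a$, this average is at least $g(a)$. For $x>a$, it is at most $g(a)$. In that case $(x-t)_+/(1-t)$ is nonincreasing in $t$, so Chebyshev's association inequality shows that the average is at least its value at $x=1$. The infimum is therefore $F(1)/G(1)$, which is (1), and it is at most $\rho^2$.

At $x=1$ the weight is $1/t$, which is decreasing. Hence $\kappa$ is at least the unweighted average of $g$ over $[a,1]$. By concavity and nonnegativity, that average is at least $g(a)/2$. ∎

## Appendix B: Proof of Theorem 1

In this appendix, $c$ and $C$ are positive constants that depend only on $b$ and $\delta$. We put $\varepsilon=1/k$, a small constant of the same kind. All change and split fractions lie in $[b/2,1-b/2]$. On that range $\kappa$ is uniformly continuous and at least some $2c_0>0$.

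A *test* on $m$ labelled points is a function $\varphi(z,y)\in[0,1]$, with any internal randomization averaged out. It has *level $a$ for a label law $\pi$* if

$$
\bar\varphi(z):=\sum_y\pi^{\otimes m}(y)\,\varphi(z,y)\le a\qquad\text{for every }z\in\mathcal X^m .
$$

Its *error* under a joint law of observations and labels is $\mathbb E[1-\varphi]$. We also write $\sigma$ for the label law with $\sigma({\rm left})=\sigma$. The channel $V_p$ reveals a label with probability $p$ and erases it otherwise.

### Step 1: From an estimator to a test

**Lemma 1.** *Let $\pi=(u,1-u)$, $p\ge c_0$, $pm\ge(1+\delta/2)n$ and $t=\lfloor un\rfloor$. Let $\alpha\le cm$ be a positive integer with $t+2\alpha\le n$. There is a test on $m$ points with level $e^{-A}$ for $\pi V_p$, where $A=cm/\alpha$, with the following property.*

*Suppose $\tilde T$ is $(\alpha,\beta)$-accurate for $(P_1,P_2)$ at both change points $t$ and $t+2\alpha$. Then the test has error at most $4\beta+5e^{-A}$ on i.i.d. points with $L\sim\pi$, $Z\sim P_L$ and labels passed through $V_p$.*

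*Proof.* Among the first $m_1=\lceil(1-\delta/8)m\rceil$ points, take the first $t$ with revealed label 1 and the first $n-t-2\alpha$ with revealed label 2. For a block $B\in\mathcal X^{2\alpha}$, form a series of length $n$ by placing $B$ between these two groups. Let $\psi(B)$ be the probability that $\tilde T>t+\alpha$ on this series.

Let $J=\lfloor c_1m/\alpha\rfloor$ for a small constant $c_1$. From the remaining points, choose uniformly at random disjoint ordered blocks $B_1,\dots,B_J$ with revealed label 1 and $B_1',\dots,B_J'$ with revealed label 2. The test rejects if

$$
\sum_{j\le J}\big(\psi(B_j)-\psi(B_j')\big)\ge J/4 .
$$

It accepts if any of the four selections is impossible.

For the level, fix $z$ and let the labels be i.i.d. Condition on the first $m_1$ labels and on the selections being possible. By exchangeability, the list of indices in the blocks is uniform, so its law is unchanged when any $B_j$ is swapped with $B_j'$. The summands therefore have independent symmetric signs given their absolute values. Hoeffding's inequality gives level $e^{-J/32}$.

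For the error, note that $pm_1\ge(1+\delta/4)n$. For small $c_1$, each of the four required counts is below its expectation by a constant factor, and each expectation is at least $cm$. All selections are thus possible except with probability $4e^{-cm}$.

Given this, put $\Delta=\mathbb E_{P_1^{\otimes2\alpha}}\psi-\mathbb E_{P_2^{\otimes2\alpha}}\psi\le1$. Accuracy gives $\mathbb E[1-\Delta]\le2\beta$, so $P[\Delta<1/2]\le4\beta$. When $\Delta\ge1/2$, Hoeffding's inequality bounds the conditional error by $e^{-J/32}$. ∎

### Step 2: From clean labels to side labels

**Lemma 2.** *Let $\pi$, $W$ and $\kappa$ belong to an i.i.d. split model. Let $0<\gamma<1$ and $p\le(1-\gamma)(b/2)^\gamma\kappa$. Let $\mathcal F$ be any dominated family of laws of $(Z_i,L_i)_{i\le m}$.*

*Suppose some test has level $e^{-A}$ for $\pi V_p$, and error at most $\eta$ throughout $\mathcal F$ when the labels are passed through $V_p$. Then some test has level $e^{-1/\gamma}$ for $\pi W$, and error at most*

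$$
e\,\big(\eta^{1-\gamma}+e^{-\gamma A}\big)
$$

*throughout $\mathcal F$ when the labels are passed through $W$.*

*Proof.* Write $\Phi(\nu,\pi)=\sum\nu^{1-\gamma}\pi^\gamma$. Then $1-\Phi(\nu,\pi)=\gamma\sum\pi\,h_\gamma(\nu/\pi)$ and $KL(\nu\|\pi)=\sum\pi\,h_0(\nu/\pi)$, where

$$
h_\gamma(x)=\frac{x-x^{1-\gamma}}\gamma-x+1,\qquad h_0(x)=x\log x-x+1 .
$$

Since $1-x^{-\gamma}\le\gamma\log x$, we have $h_\gamma\le h_0$. Both functions and their first derivatives vanish at 1, and $h_\gamma''/h_0''=(1-\gamma)x^{-\gamma}$. Hence $h_\gamma\ge(1-\gamma)(b/2)^\gamma h_0$ on $[0,2/b]$. By Proposition 1, every $\nu$ satisfies

$$
\begin{aligned}
1-\Phi(\nu W,\pi W)&\ge\gamma(1-\gamma)(b/2)^\gamma KL(\nu W\|\pi W)\ \ge\ \gamma p\,KL(\nu\|\pi)\\
&\ge p\,\big(1-\Phi(\nu,\pi)\big)=1-\Phi(\nu V_p,\pi V_p).
\end{aligned}
\tag{3}
$$

We claim that, for every joint law $\Lambda$ of $m$ clean labels,

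$$
\Phi\big(\Lambda W^{\otimes m},(\pi W)^{\otimes m}\big)\le\Phi\big(\Lambda V_p^{\otimes m},(\pi V_p)^{\otimes m}\big). \tag{4}
$$

To see this, replace $V_p$ by $W$ one coordinate at a time. If coordinate $i$ uses a channel $K$, then $\Phi$ equals

$$
\sum_{y_{-i}}P(y_{-i})^{1-\gamma}\,Q(y_{-i})^\gamma\;\Phi(\nu_{y_{-i}}K,\pi K).
$$

Here $P$ and $Q$ are the laws of the other outputs under $\Lambda$ and $\pi^{\otimes m}$, and $\nu_{y_{-i}}$ is the conditional law of $L_i$ under $\Lambda$. None of these depends on $K$, so (3) gives (4).

Now take a finite mixture of members of $\mathcal F$. Let $\Lambda_z$ be its conditional law of the labels given the observations, and define

$$
R(z,y)=\frac{\Lambda_zW^{\otimes m}(y)}{(\pi W)^{\otimes m}(y)} .
$$

The expectation of $R^{-\gamma}$ is the average over $z$ of the left side of (4). On the right side, split each term with the weights $1-\varphi$ and $\varphi$, where $\varphi$ is the given test. Hölder's inequality then yields

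$$
\mathbb E[R^{-\gamma}]\le\eta^{1-\gamma}+e^{-\gamma A}.
$$

By Markov's inequality, the test $\mathbf 1\{R\ge e^{1/\gamma}\}$ has the required level, and it has the required error for this mixture.

The tests that satisfy the level constraint for almost every $z$ form a convex, weak-* compact subset of $L^\infty$. The error is affine and continuous in the test and in the law separately. Sion's minimax theorem [17] therefore allows us to exchange the minimum over tests with the supremum over finite mixtures. This gives one test for all of $\mathcal F$. Set it to zero on the exceptional null set of $z$. ∎

### Step 3: Removing knowledge of the change fraction

Lemma 2 needs the exact channel, which depends on $\tau$. The next lemma lets one test serve an interval of values of $\tau$.

**Lemma 3.** *Let $\sigma_+=\sigma/(1-\varepsilon)$ and $m=\lfloor(1-2\varepsilon)m'\rfloor$. Every test $\varphi$ on $m$ points with level $a$ for $\sigma_+$ yields a test $\varphi'$ on $m'$ points with level $2a$ for $\sigma$, with the following property.*

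*Suppose $\tau\le\sigma$ and $\tau\le u\le\tau/(1-\varepsilon)$. If $\varphi$ has error at most $\eta$ in the split model $(u,\sigma_+)$, then $\varphi'$ has error at most $2\eta+2e^{-cm'}$ in the split model $(\tau,\sigma)$ with the same $P_1,P_2$.*

*Proof.* Relabel each right point as *spare* with probability $\varepsilon/(1-\sigma)$. Give each point an independent uniform mark in $(0,1)$.

For $x\in[0,1]$, consider the following experiment. Each left or spare point with mark at most $x$ receives a fresh label, left or spare with odds $\sigma:\varepsilon$. Then $\varphi$ is evaluated on the first $m$ points that are not spare, with value zero if there are too few. Let $M_x$ be the expected value over the fresh labels. The new test rejects if $\max_xM_x\ge1/2$.

For the level, fix $z$ and let the original labels be i.i.d. with law $\sigma$. Given the spare set, the other labels are i.i.d. with law $\sigma_+$, so $\mathbb EM_0\le a$. Given the marks and the set of right points, $M_x$ is the conditional expectation of $M_0$ given the labels with marks above $x$. It is therefore a martingale as $x$ decreases. Doob's inequality gives level $2a$.

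For the error, consider the model $(\tau,\sigma)$, in which every point with $L=1$ starts on the left. After the experiment with parameter $x$, the points that are not spare are i.i.d. from the split model $(u_x,\sigma_+)$, where

$$
u_x=\frac\tau{1-\varepsilon}\Big(1-\frac{x\varepsilon}{\sigma+\varepsilon}\Big).
$$

We have $u_0=\tau/(1-\varepsilon)$ and $u_1\le\tau$, so $u_x=u$ for some $x$. For this $x$, $\mathbb E[1-M_x]\le\eta+e^{-cm'}$. Markov's inequality completes the proof. ∎

For $\tau\ge\sigma$ we use the mirror image of this lemma. It has $1-\sigma_-=(1-\sigma)/(1-\varepsilon)$ and $1-\tau\le1-u\le(1-\tau)/(1-\varepsilon)$.

### Step 4: From tests to a predictor

For a predictor $q(y\mid x)$ and an independent pair $(Z,Y)$ from the split model, define

$$
H(q)=\mathbb E\sqrt{q(Y\mid Z)/\sigma(Y)} .
$$

**Lemma 4.** *Let $\varphi_i$ be finitely many tests on $m'$ points with levels $e^{-B_i}$ for $\sigma$. Let $a_i>0$ satisfy $\sum_ia_i\le1/2$. There is a rule that computes a predictor $q$ from $m'+v$ i.i.d. points and has the following property. If some $\varphi_i$ has error at most $\eta$, then for every $\beta\in(0,1)$, with probability at least $1-2\eta-\beta$,*

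$$
\log H(q)\ge\frac{B_i}{4m'}-\frac{\log(1/a_i)}{2m'}-\frac{\log(1/\beta)}v .
$$

*Proof.* Define a conditional distribution of the label vector by

$$
p(y\mid z)=\sigma^{\otimes m'}(y)\Big[1+\sum_ja_je^{B_j}\big(\varphi_j(z,y)-\bar\varphi_j(z)\big)\Big].
$$

The bracket is at least $\frac12+a_ie^{B_i}\varphi_i\ge a_i(1+e^{B_i}\varphi_i)$. By concavity of the logarithm,

$$
\log\frac{p(y\mid z)}{\sigma^{\otimes m'}(y)}\ge B_i\varphi_i(z,y)-\log(1/a_i). \tag{5}
$$

Let $\omega$ be a permutation of the $m'+v$ points, and let $t\le m'$. Take the observations $Z_{\omega(1)},\dots,Z_{\omega(m')}$ and replace the $t$-th by $x$. Let $q_{\omega,t}(\cdot\mid x)$ be the conditional law under $p$ of the $t$-th label, given these observations and the labels $Y_{\omega(1)},\dots,Y_{\omega(t-1)}$. The rule outputs $q=\operatorname{avg}_{\omega,t}q_{\omega,t}$.

Put $\lambda_{\omega,t}(j)=\log\big(q_{\omega,t}(Y_j\mid Z_j)/\sigma(Y_j)\big)$. By the chain rule, $\sum_t\lambda_{\omega,t}(\omega(t))$ is the left side of (5) for the points $\omega(1),\dots,\omega(m')$. By Markov's inequality, the average of $\varphi_i$ over $\omega$ is at least $1/2$ with probability at least $1-2\eta$. On this event,

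$$
\Gamma:=\operatorname{avg}_{\omega,t}\lambda_{\omega,t}(\omega(t))\ge\frac{B_i/2-\log(1/a_i)}{m'} .
$$

Swapping $\omega(t)$ with $\omega(j)$ for any $j>m'$ leaves $q_{\omega,t}$ unchanged. Hence, for every data set,

$$
v\,\Gamma=\operatorname{avg}_{\omega,t}\sum_{j>m'}\lambda_{\omega,t}(\omega(j)).
$$

For fixed $(\omega,t)$, the last $v$ points are independent of $q_{\omega,t}$. Therefore

$$
\mathbb E\exp\Big(\tfrac12\sum_{j>m'}\lambda_{\omega,t}(\omega(j))-v\log H(q_{\omega,t})\Big)=1 .
$$

By Jensen's inequality, the expectation is at most 1 when the exponent is averaged over $(\omega,t)$. With probability at least $1-\beta$, Markov's inequality then gives

$$
\operatorname{avg}_{\omega,t}\log H(q_{\omega,t})\ge\frac\Gamma2-\frac{\log(1/\beta)}v .
$$

Since $\log H$ is concave, $\log H(q)$ is at least the left side. ∎

### Step 5: From a predictor to the CUSUM

**Lemma 5.** *Suppose $H(q)\ge1+g$ with $g>0$. Put $f=q({\rm left}\mid\cdot)-\sigma$ and $\log\hat w=f-\bar f$, where $\bar f$ is the mean of $f$ on $v$ fresh observations from the split model. With probability at least $1-2e^{-cvg}$,*

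$$
\mathbb E_{P_1}[\hat w^{-\lambda}]\le e^{-cg},\qquad\mathbb E_{P_2}[\hat w^{\lambda}]\le e^{-cg}, \tag{6}
$$

*for a constant $\lambda>0$. For any fixed $\hat w$ satisfying (6), Step 3 of Algorithm 1 is $(k(J+1),2e^{-cgJ})$-accurate for every integer $J\ge1$.*

*Proof.* Let $\zeta=q(Y\mid Z)/\sigma(Y)-1$. Then $|f(Z)|\le|\zeta|\le2/b$ and $\mathbb E\zeta=\mathbb E_{P_{\rm left}}f-\mathbb E_{P_{\rm right}}f$. The identity $\zeta=2(\sqrt{1+\zeta}-1)+(\sqrt{1+\zeta}-1)^2$ gives

$$
\mathbb E\zeta\ge2g+c\,\mathbb Ef(Z)^2 .
$$

The difference $P_{\rm left}-P_{\rm right}$ equals $P_1-P_2$ times a number in $(0,1]$, and $Z\sim\tau P_1+(1-\tau)P_2$. Hence

$$
D:=\mathbb E_{P_1}f-\mathbb E_{P_2}f\ge2g+c\,\big(\mathbb E_{P_1}f^2+\mathbb E_{P_2}f^2\big).
$$

In particular, $f$ has variance at most $CD$ under $P_1$, $P_2$ and the law of $Z$.

The mean $\mathbb Ef(Z)$ lies between $\mathbb E_{P_2}f$ and $\mathbb E_{P_1}f$, at distance at least $bD/2$ from each. By Bernstein's inequality, $\bar f$ is within $bD/4$ of this mean except with probability $2e^{-cvD}$. On that event, $\log\hat w$ has mean at most $-bD/4$ under $P_2$. Its range has length at most 1, so for a small constant $\lambda$,

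$$
\mathbb E_{P_2}[\hat w^\lambda]\le\exp(-\lambda bD/4+C\lambda^2D)\le e^{-cD}.
$$

The bound under $P_1$ is symmetric, which proves (6).

Let $j^*=\lfloor T^*/k\rfloor$. The process $\exp\big(\lambda(S(j^*+j)-S(j^*))\big)$ is a supermartingale in $j\ge0$, with mean at most $e^{-cgJ}$ at $j=J$. By the maximal inequality, it reaches 1 at some $j\ge J$ with probability at most $e^{-cgJ}$. The same holds to the left of $j^*$. ∎

### Step 6: Completing the proof

Round $\alpha$ and $\beta$ up to integer powers of two, so that $\alpha\le\delta n/8$. Put $\ell=\log(1/\beta)$. We may assume

$$
N\ge C_1\alpha\ell^2 \tag{7}
$$

for a constant $C_1$ as large as we wish, chosen after $k$. Otherwise the claimed error bound exceeds $N$.

Let $\tau'$ and $\sigma'$ be the fractions of the training samples up to $T^*$ and $T_{\rm split}$. They differ from $\tau$ and $\sigma$ by $O(1/N)$, and $\sigma'$ is known. Set

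$$
v=\lfloor\varepsilon N\rfloor,\qquad m'=\lfloor(1-4\varepsilon)N\rfloor,\qquad m=\lfloor(1-2\varepsilon)m'\rfloor .
$$

*Reduction to i.i.d. data.* The DRE draws $m'+2v$ i.i.d. labels with law $\sigma'$. It pairs each label with the next unused element of the corresponding bag. Except with probability $2e^{-cN}$, this uses at most a fraction $1-\varepsilon/2$ of each bag. In the exceptional case the DRE outputs $\hat w=1$.

These data differ from the split model $(\tau',\sigma')$ only because the regimes in the mixed bag are drawn without replacement. Suppose that bag has size $s$ and pre-change fraction $x$. A sequence of $j$ draws containing $i$ pre-change points has likelihood ratio

$$
\frac{P[\mathrm{Bin}(s-j,x)=sx-i]}{P[\mathrm{Bin}(s,x)=sx]}\le C\sqrt{\frac s{s-j}}\le C\sqrt{2k}
$$

relative to sampling with replacement. Here we used that $sx$ is the mode of $\mathrm{Bin}(s,x)$, and that the largest atom of that law is of order $(1+sx(1-x))^{-1/2}$. It therefore suffices to analyze training in the split model, at the cost of a constant factor in the failure probability.

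*The family of tests.* An index consists of dyadic values $\alpha\le\delta n/8$ and $\beta\le1/2$ satisfying (7), a point $u$ of a grid of spacing $b\varepsilon/2$, and a sign $\pm$. For each index put

$$
p=(1-\delta/8)\,\kappa(u,\sigma'_\pm),
$$

and retain the index if it meets the numerical conditions of Lemma 1. Let $\mathcal F$ consist of the i.i.d. laws generated by all pairs for which $\tilde T$ is $(\alpha,\beta)$-accurate at $\lfloor un\rfloor$ and $\lfloor un\rfloor+2\alpha$.

Apply Lemma 1, then Lemma 2 with $\gamma=\ell/A$, and then Lemma 3. By (7), $A\ge\max(\ell,\ell^2)$, and $\gamma$ is small enough that $(1-\gamma)(b/2)^\gamma\ge1-\delta/8$. The error in Lemma 1 is at most $9\beta$. Also $\beta^{-\gamma}\le e$ and $e^{-\gamma A}=\beta$, so the error in Lemma 2 is at most $C\beta$.

We obtain a test on $m'$ points with level $e^{-B}$ for $\sigma'$, where

$$
B=A/\ell-\log2\ge cN/(\alpha\ell).
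$$

Give this test the weight $a=c\alpha\beta/N$. For small $c$, the weights sum to at most $1/2$. The DRE applies Lemma 4 to this family and then centers as in Lemma 5. Nothing in this construction depends on the true parameters.

*The true parameters.* Take the index with the true $\alpha$ and $\beta$, with sign $+$ if $\tau'\le\sigma'$ and $-$ otherwise. Choose a grid point $u$ in the interval that Lemma 3 or its mirror image associates with $\tau'$. This is possible because the interval has length at least $b\varepsilon/2$.

The pair $(u,\sigma'_\pm)$ is within $O(\varepsilon+1/N)$ of $(\tau,\sigma)$, and $m\ge(1-7\varepsilon)N$. For large $k$ and $C_1$, condition (2) and the continuity of $\kappa$ give $pm\ge(1+\delta/2)n$. Moreover, $\lfloor un\rfloor$ and $\lfloor un\rfloor+2\alpha$ lie in $[(\tau-\delta)n,(\tau+\delta)n]$. The index is therefore retained, and its test has error at most $C\beta$ for the true pair.

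By (7), $B$ exceeds any fixed multiple of $1+\ell+\log(N/\alpha)$ once $C_1$ is large. Lemma 4 thus gives

$$
H(q)\ge1+g,\qquad g=c/(\alpha\ell),
$$

except with probability $C\beta$. Since $vg\ge cC_1\ell$, Lemma 5 gives (6) except with further probability $2\beta$. The held-out samples are independent of $\hat w$. Taking $J=\lceil C\alpha\ell^2\rceil$ in Lemma 5 completes the proof. ∎

## Appendix C: Proof of Theorem 2

Both lower bounds rest on the fact that one score can respond to only a few orthogonal perturbations.

**Lemma 6.** *Let $\chi_1,\dots,\chi_M$ be orthonormal in $L^2(Q)$. For every real function $w$ there is a set $\mathcal L(w)$ of at most $2N^9$ indices with the following property. If $\theta\notin\mathcal L(w)$ and a distribution $P$ has $dP/dQ=1+h\chi_\theta$ with $|h|\le1$, then every interval $I$ satisfies*

$$
|P(w\in I)-Q(w\in I)|\le4N^{-3}.
$$

*Proof.* Put $y=N^{-3}$. Consider the sets $\{w<t\}$ and $\{w\le t\}$, where $t$ runs over the $Q$-quantiles of $w$ at levels $y,2y,\dots$ below 1. There are at most $2/y$ such sets $B$. For each one, Bessel's inequality allows at most $y^{-2}$ indices with $|\langle\mathbf 1_B,\chi_\theta\rangle|>y$. Let $\mathcal L(w)$ collect these indices.

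Adjoin the empty set and the whole space to these sets. Every set $\{w<t\}$ or $\{w\le t\}$ then lies between two of them whose $Q$-masses differ by at most $y$. For $\theta\notin\mathcal L(w)$, its discrepancy is therefore at most $2y$. An interval is a difference of two half-lines. ∎

Let $\mathbb P_\theta$ be the law of the bags under parameter $\theta$, with density $\Lambda_\theta$ relative to a common reference law. A change of measure gives, for every DRE and every $\xi>0$,

$$
\frac1M\sum_\theta\mathbb P_\theta[\theta\in\mathcal L(\hat w)]\le\max_\theta\mathbb P_\theta[\Lambda_\theta>M^{1-\xi}]+2N^9M^{-\xi}. \tag{8}
$$

*The model.* By symmetry assume $\tau\le\sigma$, and put $a=1-\tau$. We choose a small constant $\epsilon>0$, and then a small $\eta>0$. Let

$$
M=\big\lceil\exp\big((1-\delta/2)\,\epsilon n\log(1/a)\big)\big\rceil,\qquad\mathcal X=\{0,1\}^M .
$$

Think of the coordinates as sensors. Under $Q$, they fire independently with probability $\epsilon$. The model has one pair for each $\theta\le M$. Sensor $\theta$ never fires under $P_1^\theta$, and it fires with probability $\epsilon/a$ under $P_2^\theta$. The other sensors behave as under $Q$.

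For small $\epsilon$, both distributions have the form required by Lemma 6, with $\chi_\theta(x)=(x_\theta-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$.

*Part (a).* Look for a sensor that is silent during the first $\lfloor(\tau-\eta)n\rfloor$ steps and fires at least $(1-\delta/8)\epsilon n$ times in total. If $\eta<a\delta/8$, sensor $\theta$ qualifies with probability $1-o(1)$.

Given its number of firings, any other sensor has uniformly placed firing times. The probability that some other sensor qualifies is therefore at most

$$
M\,(a+\eta+1/n)^{(1-\delta/8)\epsilon n},
$$

which tends to zero for small $\eta$. Output the first firing time of the qualifying sensor. For sensor $\theta$, the delay after $T^*$ is geometric with mean $a/\epsilon$.

*Part (b).* The reference law is that of bags drawn entirely from $Q$. Since the bags are shuffled, $\Lambda_\theta$ is the ratio of the probabilities of the two firing counts of sensor $\theta$. Bound the numerator by 1, and use

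$$
P[\mathrm{Bin}(s,\epsilon)=j]\ge(s+1)^{-1}e^{-s\,d(j/s\|\epsilon)}. \tag{9}
$$

By the law of large numbers, $\log\Lambda_\theta\le N(\mathcal I+o_P(1))$ under $\mathbb P_\theta$, uniformly in $k$ and $T^*$. Here

$$
\mathcal I=\sigma\,d(p_{\rm left}\|\epsilon)+(1-\sigma)\,d(p_{\rm right}\|\epsilon),
$$

and $p_{\rm left},p_{\rm right}$ are the mean firing rates of sensor $\theta$ on the two sides.

At change fraction $\tau$, we have $p_{\rm right}=\epsilon/a$ and $p_{\rm left}=\epsilon(\sigma-\tau)/(a\sigma)$. The expansion $d(\epsilon x\|\epsilon)=\epsilon(x\log x-x+1)+O(\epsilon^2)$ gives

$$
\mathcal I=\epsilon\,d\big(\tfrac{1-\sigma}a\,\big\|\,1-\sigma\big)+O(\epsilon^2)=\epsilon\kappa\log(1/a)+O(\epsilon^2).
$$

For small $\epsilon$ and $\eta$, continuity gives $\mathcal I\le(1+\delta/4)\epsilon\kappa\log(1/a)$ whenever $|T^*/N-\tau|\le\eta$. With $\xi=\delta/8$, it follows that

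$$
\max_\theta\mathbb P_\theta[\Lambda_\theta>M^{1-\xi}]\to0. \tag{10}
$$

We first replace the held-out samples by samples from $Q$. By (8) and (10), $\theta\notin\mathcal L(\hat w)$ with probability $1-o(1)$. Each event $\{\hat T=kj\}$ is convex in the vector of held-out log-scores, so its section in any one coordinate is an interval. By Lemma 6, replacing one sample changes its probability by at most $4N^{-3}$. Summing over samples and over $j$, the law of $\hat T$ changes by at most $4N(N+1)N^{-3}=o(1)$.

We next replace the bags. Under the reference law the $\Lambda_\theta$ are independent, because they depend on different sensors. Each truncated variable $\Lambda_\theta\mathbf 1\{\Lambda_\theta\le M^{1-\xi}\}$ has variance at most $M^{1-\xi}$. Under the reference law, therefore,

$$
\mathbb E\Big|\frac1M\sum_\theta\Lambda_\theta-1\Big|\le M^{-\xi/2}+2\max_\theta\mathbb P_\theta[\Lambda_\theta>M^{1-\xi}]\to0 .
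$$

Thus the law of $\hat T$ is within $o(1)$ of its law on a series drawn entirely from $Q$.

For the last assertion, fix $J$ distinct change fractions near $\tau$. Their windows of radius $o(N)$ are eventually disjoint, so one of them has probability at most $1/J$ under this common law. The success probability at that change point is at most $1/J+o(1)$. ∎

## Appendix D: Proof of Theorem 3

Write $r=r_n$, and let $M=2^{\lfloor n/(10r)\rfloor}$, which grows faster than any power of $N$. Take $\mathcal X=\{*\}\cup\{-1,1\}^M$, and let $P_0$ be uniform on the cube.

Both $P_1^\theta$ and $P_2^\theta$ give mass $1-1/r$ to $*$. Their remaining mass is uniform on $\{x_\theta=1\}$ and on $\{x_\theta=-1\}$, respectively. Lemma 6 applies with

$$
Q=(1-1/r)\delta_*+P_0/r,\qquad\chi_\theta(x)=\sqrt r\,x_\theta\,\mathbf 1\{x\ne*\}.
$$

*Part (a).* Between times $n/4$ and $0.4n$ there are $(0.15+o_P(1))\,n/r$ cube points. By a union bound, with probability $1-o(1)$, $\theta$ is the only coordinate equal to 1 on all of them. Output the first later time at which this coordinate equals $-1$. The delay after the middle change is bounded in probability by a geometric variable with mean $r$.

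*Part (b).* Fix a split. The reference law replaces $P_1^\theta$ and $P_2^\theta$ by $Q$. Condition on the set of times at which cube points occur; its law is the same under every $\theta$ and under the reference.

A bag with no sample from the two middle segments contributes a factor 1 to $\Lambda_\theta$. Any other bag contains the training samples of a whole outer segment, so it has $s\ge N/9$ cube points for large $N$. Let $j$ of them have $x_\theta=1$.

Except with probability $e^{-\Omega(N/r)}$, at most $2N/r$ cube points come from the middle segments. On the other cube points, coordinate $\theta$ is a fair sign. By Hoeffding's inequality, $|j-s/2|\le2N/r$ except with further probability $2e^{-2N/r^2}$. Both probabilities are $o(1/N)$, because $n/r\gg\log n$.

Now use (9) with $\epsilon=1/2$, together with $d(x\|\frac12)\le4(x-\frac12)^2$. Outside the exceptional events, and for a small absolute constant $c$,

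$$
\log\Lambda_\theta\le2\log(N+1)+288\,N/r^2\le\tfrac12\log M .
$$

By (8) with $\xi=1/2$, we have $\theta\in\mathcal L(\hat w)$ with probability $o(1/N)$. A union bound covers all splits. Lemma 6, applied to $P_1^\theta$ and to $P_2^\theta$, gives the claim. ∎
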